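\documentclass[%
 reprint,
 amsmath,amssymb,
 aps,
 prx,
]{revtex4-2}

\usepackage{amsthm}
\usepackage{dsfont}
\usepackage{physics}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An elementary proof of the tomography bound for non-iid sources}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Projected least-squares tomography reconstructs the time-averaged state of an arbitrary adaptive source to trace-norm accuracy $\epsilon$ from $\tilde{\mathcal O}(dr^2/\epsilon^2)$ samples, where $d$ is the dimension and $r$ is the rank of the average. Zambrano obtained this theorem from a known projection bound and the matrix Freedman inequality, whose constants come from Lieb's concavity theorem. We prove the theorem from scratch, with its constants and its corrections for approximately low rank, using only calculus, basic linear algebra, and Markov's inequality. In the concentration step, noncommutativity is handled by one second derivative, which is nonpositive term by term. Global and local $2$-designs are covered by the same calculation, and the passage to trace norm is a comparison of eigenvalues. The guarantee for process tomography follows as well.
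\end{abstract}

\maketitle

\section{Introduction}

Quantum state tomography turns measurement records into an estimate of a density matrix. One of the simplest methods is projected least squares (PLS), which inverts Born's rule linearly and returns the nearest state. Gu\c{t}\u{a}, Kahn, Kueng, and Tropp~\cite{guta} showed that, with $2$-design measurements, PLS learns a rank-$r$ state in dimension $d$ to trace-norm accuracy $\epsilon$ from $\tilde{\mathcal O}(dr^2/\epsilon^2)$ independent and identically distributed (i.i.d.) copies. They also suggested that the method should tolerate drift. Zambrano~\cite{zambrano} proved this in a strong form: the source may choose each state $\rho_t$ after seeing all earlier outcomes, and PLS still recovers the average of $\rho_1,\dots,\rho_N$ at the same rate.

The proof, however, rests on substantial matrix analysis. Its probabilistic step is the matrix Freedman inequality, introduced by Oliveira~\cite{oliveira} and sharpened to the required constants by Tropp~\cite{tropp}; see Ref.~\cite{troppsurvey} for a recent account. Tropp's argument uses Lieb's concavity theorem~\cite{lieb}, the operator monotonicity of the logarithm, and the monotonicity of the trace exponential. The deterministic step is a projection bound quoted from Ref.~\cite{guta}. How much of this does tomography need?

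We show that it can all be replaced by a few direct calculations. A source that controls $\rho_t$ still cannot raise the conditional variance of a single shot above a fixed multiple of the identity. The rounds can therefore be removed one at a time, as in the method of Ahlswede and Winter~\cite{aw}, with no loss in the constants. Each removal uses the Golden--Thompson inequality~\cite{golden,thompson}, which we prove in a few lines. Along the path
\begin{align}
    B(s)=A+\log\!\left[(1-s)\id+se^X\right]
    \label{eq:path}
\end{align}
from $A$ to $A+X$, one has $B''=-(B')^2$. This identity reduces the concavity of $s\mapsto\tr e^{B(s)}$ to the convexity of the scalar exponential, and the tangent line at $s=0$ is the required bound.

The other two steps also become shorter. The square of a single-shot estimator is a linear combination of its own partial traces, so unbiasedness gives the variance for global and local designs at once. The trace-norm bound follows by comparing the eigenvalues of a difference of states with those of either state. The result is a complete proof of the main theorem of Ref.~\cite{zambrano}, its Theorem~1, that quotes no matrix concentration inequality, no trace inequality for exponentials, and no projection lemma.

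Section~\ref{sec:state} sets up the model and states the guarantees for states, and Section~\ref{sec:channel} does the same for channels. Section~\ref{sec:conclusions} compares the argument with earlier ones. The whole proof of the main theorem is in Appendices~\ref{app:tools} and~\ref{app:proofs}. Appendix~\ref{app:channel} treats channels.

\section{Projected least-squares state tomography for adaptive sources}\label{sec:state}

\subsection{Physical model}

We work in the model of Ref.~\cite{zambrano}. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ be a filtration, where $\mathcal F_{t-1}$ contains everything determined before the $t$-th measurement, including any hidden variables of the source. The state $\rho_t\in\mathcal D(\mathbb C^d)$ is an arbitrary $\mathcal F_{t-1}$-measurable density matrix. Measuring it with a POVM $\{\Pi_{\mathbf k}\}$ produces an $\mathcal F_t$-measurable outcome $Y_t$ with
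\begin{align}
    \Pr(Y_t=\mathbf k\mid\mathcal F_{t-1})=\tr(\Pi_{\mathbf k}\rho_t).
    \label{eq:born}
\end{align}
Nothing else is assumed about the source. The target is the random state
\begin{align}
    \bar\rho_N=\frac1N\sum_{t=1}^N\rho_t .
\end{align}

\subsection{Estimation protocol}

Rank-one projectors $P_1,\dots,P_m$ on $\mathbb C^q$, with $q\ge2$, form a complex projective $2$-design if every matrix $H$ satisfies
\begin{align}
    \frac qm\sum_{k=1}^m\tr(P_kH)\,P_k=\frac{H+\tr(H)\id}{q+1}.
    \label{eq:design}
\end{align}
Taking the trace shows that $\{\frac qmP_k\}$ is a POVM. We let the system consist of $n$ sites of dimension $q$, so that $d=q^n$, and measure a $2$-design on each site. The design may vary between sites, which we suppress in the notation. The global scheme of Ref.~\cite{zambrano} is the case $n=1$. Its local scheme, which includes random Pauli bases, is the case $q=2$.

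The PLS estimator~\cite{guta} is computed as follows.
\begin{enumerate}
    \item \textit{Measurement.} In each round, apply the POVM with elements $\Pi_{\mathbf k}=\bigotimes_{j=1}^n\frac qmP_{k_j}$.

    \item \textit{Linear inversion.} Put $S_k=(q+1)P_k-\id$. If $Y_t=\mathbf k$, the single-shot estimator is $\hat\rho_t=\bigotimes_{j=1}^nS_{k_j}$. The linear estimator is
    \begin{align}
        \hat L_N=\frac1N\sum_{t=1}^N\hat\rho_t .
    \end{align}

    \item \textit{Projection.} Return the state $\hat\rho_{\mathrm{PLS}}$ nearest to $\hat L_N$ in Frobenius norm.
\end{enumerate}

\subsection{Non-asymptotic guarantees}

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ for the operator, Frobenius, and trace norms. Eigenvalues $\lambda_j$ are listed in decreasing order, and $\Sigma_r(\rho)=\sum_{j>r}\lambda_j(\rho)$. The measurement enters the bounds only through $d$ and
\begin{align}
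    v=(2q-1)^n ,
\end{align}
which is $2d-1$ for the global scheme and $3^n$ for the local one.

As in Refs.~\cite{guta,zambrano}, we first control the linear estimator and then the projection. Both statements are proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:concentration}
Every adaptive source satisfies, for all $\tau>0$,
\begin{align}
    \Pr\bigl(\|\hat L_N-\bar\rho_N\|\ge\tau\bigr)
    \le2d\exp\!\left[-\frac{N\tau^2}{2(v+d\tau/3)}\right].
    \label{eq:concentration}
\end{align}
\end{proposition}

\begin{lemma}\label{lem:projection}
Suppose that $L$ is Hermitian with $\tr L=1$ and that $\sigma$ is a state with $\|L-\sigma\|\le\tau$. Then the state $\hat\rho$ nearest to $L$ in Frobenius norm obeys, for all integers $r\ge1$,
\begin{align}
    \|\hat\rho-\sigma\|_1\le4r\tau+2\min\{\Sigma_r(\sigma),\Sigma_r(\hat\rho)\}.
\end{align}
\end{lemma}

Together they give the main theorem.

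\begin{theorem}\label{thm:main}
Let $r\ge1$ be an integer, $\epsilon>0$, and $\delta\in(0,1)$. If
\begin{align}
    N\ge\frac{32r^2}{\epsilon^2}\left(v+\frac{d\epsilon}{12r}\right)\log\frac{2d}{\delta},
    \label{eq:samples}
\end{align}
then for every adaptive source, with probability at least $1-\delta$,
\begin{align}
    \|\hat\rho_{\mathrm{PLS}}-\bar\rho_N\|_1
    \le\epsilon+2\min\{\Sigma_r(\bar\rho_N),\Sigma_r(\hat\rho_{\mathrm{PLS}})\}.
    \label{eq:error}
\end{align}
In particular, for global $2$-designs it suffices that
\begin{align}
    N\ge\frac{64dr^2}{\epsilon^2}\left(1+\frac{\epsilon}{24r}\right)\log\frac{2d}{\delta},
    \label{eq:global}
\end{align}
and for local $2$-designs on $n$ qubits it suffices that
\begin{align}
    N\ge\frac{32r^2}{\epsilon^2}\left(3^n+\frac{2^n\epsilon}{12r}\right)\log\frac{2^{n+1}}{\delta}.
    \label{eq:local}
\end{align}
\end{theorem}

Equations~\eqref{eq:error}--\eqref{eq:local} are Theorem~1 of Ref.~\cite{zambrano}, with the same estimator, sources, and constants.

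\section{Projected least-squares process tomography for adaptive devices}\label{sec:channel}

\subsection{Estimation protocol}

Now let a device apply an $\mathcal F_{t-1}$-measurable channel $\mathcal E_t$ on $\mathbb C^d$ in round $t$. The target is $\bar{\mathcal E}_N=\frac1N\sum_t\mathcal E_t$. We identify a channel with its Choi state $\rho_{\mathcal E}=(\mathcal I\otimes\mathcal E)(\ketbra{\Phi^+})$, where $\ket{\Phi^+}=d^{-1/2}\sum_i\ket{ii}$.

Write $P_{\mathbf k}=\bigotimes_jP_{k_j}$. The protocol of Ref.~\cite{zambrano} feeds the device a state $P_{\mathbf l}$, with $\mathbf l$ uniform and independent of $\mathcal F_{t-1}$, and measures $\{\Pi_{\mathbf k}\}$ on the output. The single-shot estimator is
\begin{align}
    \hat\rho_t=\Bigl(\bigotimes_{j=1}^nS_{l_j}^T\Bigr)\otimes\Bigl(\bigotimes_{j=1}^nS_{k_j}\Bigr).
\end{align}
The estimate $\hat{\mathcal E}_{\mathrm{PLS}}$ is a channel whose Choi state is nearest to $\hat L_N=\frac1N\sum_t\hat\rho_t$ in operator norm.

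\subsection{Non-asymptotic guarantees}

This experiment is the one of Section~\ref{sec:state} on $2n$ sites, so it needs no new variance calculation (Appendix~\ref{app:channel}).

\begin{theorem}\label{thm:channel}
Let $\epsilon>0$ and $\delta\in(0,1)$. If
\begin{align}
    N\ge\frac{8d^4}{\epsilon^2}\left(v^2+\frac\epsilon6\right)\log\frac{2d^2}{\delta},
    \label{eq:channel}
\end{align}
then for every adaptive device, $\|\hat{\mathcal E}_{\mathrm{PLS}}-\bar{\mathcal E}_N\|_\diamond\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

Inserting $v^2\le4d^2$ for global designs and $v^2=3^{2n}$ for local designs gives the two sample counts for channels in Ref.~\cite{zambrano}.

\section{Conclusions}\label{sec:conclusions}

We have derived the guarantees for PLS tomography of adaptive sources and devices by elementary means. The concentration argument uses only the three properties in Eq.~\eqref{eq:moments}. These survive conjugation by an $\mathcal F_{t-1}$-measurable unitary, so the proof also covers the frame-tracked estimator of Ref.~\cite{zambrano}. We have not revisited the separate impossibility theorem of that paper for non-affine averages.

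The round-by-round iteration is due to Ahlswede and Winter~\cite{aw}. Gross~\cite{gross} used it to prove a Bernstein bound for low-rank recovery, and Oliveira~\cite{oliveira} adapted it to martingales. These works take the Golden--Thompson inequality as an input. Its classical proofs combine a trace inequality for long matrix products with the Lie--Trotter limit~\cite{forrester}. A more recent proof combines pinching, the operator monotonicity of the logarithm, and a limit of tensor powers~\cite{sutter}. Appendix~\ref{app:tools} needs none of these tools.

The ingredients of that appendix have their own history. Obtaining inequalities of Golden--Thompson type from the concavity of $Y\mapsto\tr e^{A+\log Y}$ goes back to Lieb~\cite{lieb}, and Hansen~\cite{hansen} studies such functions through their second derivatives. The comparison of logarithmic and arithmetic means in Eq.~\eqref{eq:second} is familiar in statistical mechanics~\cite{dls} and in matrix concentration~\cite{paulin}. The simplification here is that concavity is needed only on segments starting at the identity. On such a segment the logarithm can be differentiated as a scalar, and the comparison of means is the entire proof. We have not seen this shortcut in print, although for so classical an inequality it may have been noticed before.

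The statement of Lemma~\ref{lem:projection} comes from Ref.~\cite{guta}. The operator-norm estimate in its proof also follows from an earlier theorem of Xia and Koltchinskii~\cite{xia}. Reference~\cite{guta} reaches the trace norm by splitting off a rank-$r$ truncation, as does the recent analysis of Ref.~\cite{zhao}. Our proof reads the operator-norm estimate off the optimality condition and needs no truncation. The second moments for the global and local schemes were computed separately in Refs.~\cite{guta,zambrano}. Equation~\eqref{eq:square} gives both from an identity that holds before averaging.

\appendix

\section{Analytic tools}\label{app:tools}

We need one fact about matrix exponentials.

\begin{lemma}[Golden--Thompson inequality]\label{lem:gt}
For Hermitian matrices $A$ and $X$, $\tr e^{A+X}\le\tr(e^Ae^X)$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $B(s)$ be as in Eq.~\eqref{eq:path} and put $h(s)=\tr e^{B(s)}$. In an eigenbasis of $X$, the logarithm in Eq.~\eqref{eq:path} is diagonal, with entries $\ell(s)=\log[1+s(e^x-1)]$ for the eigenvalues $x$ of $X$. Since $\ell'(0)=e^x-1$ and $\ell''=-(\ell')^2$,
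\begin{align}
    B'(0)=e^X-\id,\qquad B''=-(B')^2 .
\end{align}
The derivative of the exponential is given by Duhamel's formula,
\begin{align}
    (e^B)'=\int_0^1e^{uB}B'e^{(1-u)B}\,du .
\end{align}
(To obtain it, integrate the $u$-derivative of $e^{uB(s+\eta)}e^{(1-u)B(s)}$ over $[0,1]$, divide by $\eta$, and let $\eta\to0$.) Taking the trace gives $h'=\tr(e^BB')$.

Differentiate once more, and evaluate the traces in an orthonormal eigenbasis of $B(s)$, with eigenvalues $b_i$. Using $|B'_{ij}|=|B'_{ji}|$ to symmetrize the second trace,
\begin{align}
    h''&=\tr\bigl[(e^B)'B'\bigr]-\tr\bigl[e^B(B')^2\bigr]\nonumber\\
    &=\sum_{i,j}|B'_{ij}|^2
    \left[\int_0^1\!e^{ub_i+(1-u)b_j}du-\frac{e^{b_i}+e^{b_j}}{2}\right].
    \label{eq:second}
\end{align}
Every term is nonpositive, because $e^{ub_i+(1-u)b_j}\le ue^{b_i}+(1-u)e^{b_j}$. Hence $h$ is concave, and
\[
    \tr e^{A+X}=h(1)\le h(0)+h'(0)=\tr(e^Ae^X).\qedhere
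\]
\end{proof}

\section{Proofs of Proposition~\ref{prop:concentration}, Lemma~\ref{lem:projection}, and Theorem~\ref{thm:main}}\label{app:proofs}

\subsection{Mean, range, and variance of a single shot}

Write $\E_{t-1}=\E[\,\cdot\mid\mathcal F_{t-1}]$ and $X_t=\hat\rho_t-\rho_t$. We claim that
\begin{align}
    \E_{t-1}X_t=0,\quad\|X_t\|\le d,\quad\E_{t-1}X_t^2\preceq v\id .
    \label{eq:moments}
\end{align}

Equation~\eqref{eq:design} and its trace give $\frac qm\sum_k\tr(P_kH)S_k=H$. Thus $\sum_{\mathbf k}\tr(\Pi_{\mathbf k}H)\bigotimes_jS_{k_j}=H$ for product operators $H$, and by linearity for all $H$. By Eq.~\eqref{eq:born}, this says that $\E_{t-1}\hat\rho_t=\rho_t$.

Each $S_k$ has eigenvalues $q$ and $-1$, so the spectrum of $\hat\rho_t$ lies in $[-d/q,d]$. As $0\preceq\rho_t\preceq\id$ and $d/q+1\le d$, we get $\|X_t\|\le d$.

The same eigenvalues give $S_k^2=(q-1)S_k+q\id$. Expanding the tensor product and using $\tr S_k=1$,
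\begin{align}
    \hat\rho_t^2=\sum_{J\subseteq\{1,\dots,n\}}
    q^{|J|}(q-1)^{n-|J|}\,\mathrm{tr}_J(\hat\rho_t)\otimes\id_J ,
    \label{eq:square}
\end{align}
where $\mathrm{tr}_J$ traces out the sites in $J$. Applying $\E_{t-1}$ turns $\mathrm{tr}_J(\hat\rho_t)$ into the state $\mathrm{tr}_J(\rho_t)\preceq\id$. The coefficients add up to $(2q-1)^n=v$, so $\E_{t-1}X_t^2=\E_{t-1}\hat\rho_t^2-\rho_t^2\preceq v\id$.

\subsection{Proof of Proposition~\ref{prop:concentration}}

Set $\theta=\tau/(v+d\tau/3)$, so that $\theta d/3<1$. For $|x|\le d$, the exponential series and the bound $k!\ge2\cdot3^{k-2}$ for $k\ge2$ give Bernstein's scalar estimate
\begin{align}
    e^{\theta x}-1-\theta x\le\frac{\theta^2x^2}{2(1-\theta d/3)}=\frac{\theta\tau}{2v}\,x^2 .
\end{align}
Applying it to the eigenvalues of $X_t$ and using Eq.~\eqref{eq:moments},
\begin{align}
    \E_{t-1}e^{\theta X_t}\preceq(1+\theta\tau/2)\id\preceq e^{\theta\tau/2}\id .
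\end{align}
Let $M_t=X_1+\dots+X_t$, with $M_0=0$. The matrix $e^{\theta M_{t-1}}$ is positive and $\mathcal F_{t-1}$-measurable, so Lemma~\ref{lem:gt} gives
\begin{align}
    \E_{t-1}\tr e^{\theta M_t}
    &\le\tr\bigl[e^{\theta M_{t-1}}\,\E_{t-1}e^{\theta X_t}\bigr]\nonumber\\
    &\le e^{\theta\tau/2}\tr e^{\theta M_{t-1}} .
\end{align}
By induction, $\E\tr e^{\theta M_N}\le d\,e^{N\theta\tau/2}$. If $\lambda_1(M_N)\ge N\tau$, then $\tr e^{\theta M_N}\ge e^{N\theta\tau}$, so Markov's inequality yields
\begin{align}
    \Pr\bigl(\lambda_1(M_N)\ge N\tau\bigr)\le d\,e^{-N\theta\tau/2}.
\end{align}
The matrices $-X_t$ also satisfy Eq.~\eqref{eq:moments}, so the same bound holds for $-M_N$. Since $M_N=N(\hat L_N-\bar\rho_N)$, adding the two bounds gives Eq.~\eqref{eq:concentration}.\qed

\subsection{Proof of Lemma~\ref{lem:projection}}

We first show that $D=L-\hat\rho$ has norm at most $\tau$. Moving from $\hat\rho$ toward any state $\omega$ cannot decrease the Frobenius distance to $L$, so $\tr(D\omega)\le\tr(D\hat\rho)$. Thus $\hat\rho$ maximizes the expectation of $D$ and is supported in its top eigenspace. If $Q$ projects onto that eigenspace, then $\tr(Q\hat\rho)=1\ge\tr(Q\sigma)$, and
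\begin{align}
    \lambda_1(D)\tr Q=\tr(QD)\le\tr\bigl[Q(L-\sigma)\bigr]\le\tau\tr Q .
\end{align}
Hence $\lambda_1(D)\le\tau$. Also $\lambda_1(D)\ge0$, since $\tr D=0$. A unit eigenvector $\ket\psi$ of $D$ with negative eigenvalue is therefore orthogonal to the support of $\hat\rho$, and its eigenvalue equals $\langle\psi|L|\psi\rangle\ge\langle\psi|(L-\sigma)|\psi\rangle\ge-\tau$. So $\|D\|\le\tau$, and $\|\hat\rho-\sigma\|\le2\tau$.

Now let $(\alpha,\beta)$ be the states $\hat\rho$ and $\sigma$ in either order. Since $\alpha-\beta\preceq\alpha$, the min--max principle~\cite{bhatia} gives $\lambda_j(\alpha-\beta)\le\lambda_j(\alpha)$ for every $j$. The trace norm of the traceless matrix $\alpha-\beta$ is twice the sum of its positive eigenvalues, so
\begin{align}
    \|\alpha-\beta\|_1
    &\le2\sum_{j=1}^d\min\{2\tau,\lambda_j(\alpha)\}\nonumber\\
    &\le4r\tau+2\Sigma_r(\alpha).
\end{align}
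The two choices of $\alpha$ give the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\tau=\epsilon/(4r)$. Condition~\eqref{eq:samples} says exactly that the right side of Eq.~\eqref{eq:concentration} is at most $\delta$. Thus $\|\hat L_N-\bar\rho_N\|\le\tau$ with probability at least $1-\delta$. On this event, Lemma~\ref{lem:projection} applies to the unit-trace matrix $L=\hat L_N$ and the state $\sigma=\bar\rho_N$, and gives Eq.~\eqref{eq:error}. For global designs $v\le2d$, so Eq.~\eqref{eq:global} implies Eq.~\eqref{eq:samples}. For local designs $(v,d)=(3^n,2^n)$, so Eq.~\eqref{eq:local} is Eq.~\eqref{eq:samples}.\qed

\section{Proof of Theorem~\ref{thm:channel}}\label{app:channel}

We follow the reduction in Ref.~\cite{zambrano}. Given $\mathcal F_{t-1}$, the pair $(\mathbf l,\mathbf k)$ has probability
\begin{align}
    \frac1{m^n}\tr\bigl[\Pi_{\mathbf k}\,\mathcal E_t(P_{\mathbf l})\bigr]
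    =\tr\bigl[(\Pi_{\mathbf l}^T\otimes\Pi_{\mathbf k})\,\rho_{\mathcal E_t}\bigr].
\end{align}
The transpose of a $2$-design is a $2$-design. Proposition~\ref{prop:concentration} therefore applies to the states $\rho_{\mathcal E_t}$ on $2n$ sites, with $(d,v)$ replaced by $(d^2,v^2)$. Under Eq.~\eqref{eq:channel}, it gives $\|\hat L_N-\rho_{\bar{\mathcal E}_N}\|\le\epsilon/(2d^2)$ with probability at least $1-\delta$. The Choi state of $\hat{\mathcal E}_{\mathrm{PLS}}$ is at least as close to $\hat L_N$. On this event, the difference $\Delta$ of the two Choi states thus satisfies $\|\Delta\|\le\epsilon/d^2$.

It remains to bound the diamond distance by $d^2\|\Delta\|$, a known inequality~\cite{oufkir} whose proof we include. The diamond distance is the largest trace norm of the difference of the outputs, over pure inputs in $\mathbb C^d\otimes\mathbb C^d$ with the channels acting on the second factor~\cite{watrous}. Any such input has the form $\sqrt d\,(K\otimes\id)\ket{\Phi^+}$ with $\|K\|_F=1$. The difference of the outputs is then $d\,(K\otimes\id)\Delta(K^\dagger\otimes\id)$. By the Cauchy--Schwarz inequality, its trace norm is at most
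\begin{align}
    d\,\|K\otimes\id\|_F^2\,\|\Delta\|=d^2\|\Delta\|\le\epsilon ,
\end{align}
as required.\qed

\end{document}
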